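# The Minimax Rate of Tilted Sampling: Graded Optimism, Posterior Sampling, and Bounded Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In tilted sampling, a learner with bandit feedback tries to sample from the Gibbs distribution of an unknown reward function at inverse temperature $\beta$. Pedramfar and Ravanbakhsh (2026) bound the regret by $\widetilde O(\min\{\sqrt{DT},\beta D\})$, where $D$ is the product of a confidence radius and an eluder coefficient. They leave a matching lower bound open.

We strengthen their bound for every reward class. The eluder dimension is needed only at scales above $1/\beta$, and only in a term that does not depend on $T$. The term that grows with $T$ is $\beta$ times the cost of online regression.

For classes of $N$ functions with eluder dimension $d$, we determine the worst-case minimax regret up to universal constants:
$$
\min\Big\{\sqrt{dT\log N},\ \ \beta d\Big[\frac{\log N}{\log d}+\log\Big(2+\frac{\min\{\beta,\log_+(T/\beta^2)\}}{\log d}\Big)\Big]\Big\}.
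$$
The lower bound holds for large $d$ when $d^6\le N\le e^d$, $\beta\ge40\log d$ and $T\ge d\log N$. The upper bounds cover both directions of KL. They are attained by a new frequentist sampler and, under every prior, by unmodified posterior sampling.

## 1 Introduction

KL-regularized fine-tuning and maximum-entropy control both ask for a distribution $\pi^\star\propto e^{\beta f_\theta}\mu$, where $\mu$ is a base measure and $f_\theta$ is a reward function. Pedramfar and Ravanbakhsh (2026), cited below as PR, study how to learn $\pi^\star$ from noisy rewards. Their main result (Theorem 5) gives Upper Confidence Sampling and the posterior sampler TS$^2$ the regret bound
$$
\widetilde O\big(\min\{\sqrt{DT},\ \beta D\}\big),\qquad D=(1+\gamma_T)\,d_E, \tag{1}
$$
in both directions of KL. Here $\gamma_T$ is a least-squares confidence radius and $d_E$ is an eluder coefficient at horizon $T$. This extends the reverse-KL bound of Zhao et al. (2025). Wang et al. (2026) avoid the eluder dimension for i.i.d. contexts, at the price of a factor $e^{2\beta}$.

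**Exploration at the temperature scale.** Underestimating a reward by $u$ reduces its Gibbs weight by the factor $e^{-\beta u}$. For $u\le1/\beta$ this is harmless, so optimism is unnecessary at fine scales. For larger $u$, it suffices to make such an underestimate exponentially unlikely in $\beta u$. Neither requirement involves the horizon.

**Bayesian regret.** We show that the regret of TS$^2$ is bounded by the prediction loss of *any* sequence of reward estimates, for one particular asymmetric loss. TS$^2$ therefore inherits the guarantees of our frequentist sampler without tuning.

**Algorithms and contributions.**

- We reduce two-sided sampling regret, frequentist and Bayesian, to a single prediction problem (Theorem 1).
- We introduce Graded Confidence Sampling (GCS). For GCS and TS$^2$ we prove a bound that implies (1) and removes the eluder dimension from the term that grows with $T$ (Theorem 2, Corollaries 1 and 2). For Lipschitz rewards at fixed $\beta$, the growth drops from $T^{5/6}$ to $T^{1/3}$.
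- For finite classes we obtain regret that is bounded in $T$ and nearly linear in $\beta$. We prove a lower bound that matches it jointly in $T,\beta,d,N$ (Theorem 3). In the stated parameter range, this answers the open question in Section 5 of PR.

Appendix A discusses earlier work and the origins of the tools we use.

## 2 Problem Setup and Regret Decomposition

Let $\mathcal F=\{f_\theta\}$ be a class of functions $\mathcal A\to[0,1]$. In round $t$ the learner sees the history $H_t$ and an action set $\mathcal A_t$, which may be chosen adaptively. It selects a distribution $\pi_t$, possibly at random, draws $A_t\sim\pi_t$, and observes $Y_t=f_\theta(A_t)+\varepsilon_t$. We assume
$$
\mathbb E[e^{\lambda\varepsilon_t}\mid H_t,\mathcal A_t,A_t,\theta]\le e^{\lambda^2/2}\qquad\text{for all }\lambda\in\mathbb R .
$$
The case of rewards in $[0,C]$ and $\sigma$-sub-Gaussian noise reduces to this one: divide rewards by $\max\{C,\sigma\}$ and multiply $\beta$ by the same number. We adopt the measurability conventions of PR.

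Write $S_t(f)\propto e^{\beta f}\mu(\cdot\mid\mathcal A_t)$ and $\pi_t^\star=S_t(f_\theta)$. Define
$$
\mathrm{Rev}(T)=\frac1\beta\,\mathbb E\sum_{t=1}^T\mathrm{KL}(\pi_t\|\pi^\star_t),\qquad
\mathrm{Fwd}(T)=\frac1\beta\,\mathbb E\sum_{t=1}^T\mathrm{KL}(\pi^\star_t\|\pi_t),
$$
and let $R(T)=\mathrm{Rev}(T)+\mathrm{Fwd}(T)$.

TS$^2$ draws $\tilde\theta_t$ from the posterior given $(H_t,\mathcal A_t)$ and uses $\pi_t=S_t(f_{\tilde\theta_t})$. For TS$^2$, expectations include the draw of $\theta$ from the prior. For GCS, $\theta$ is fixed and arbitrary. The symbols $\lesssim$ and $\gtrsim$ hide only universal constants, and $\log_+x=\max\{\log x,0\}$.

**Complexity measures.** A sequence $a_1,\dots,a_n$ is *$u$-independent* if for each $i$ there are witnesses $f,g\in\mathcal F$ with
$$
\sum_{j<i}(f-g)^2(a_j)\le u^2<(f-g)^2(a_i).
$$
The eluder dimension $\dim_E(\mathcal F,u)$ is the largest length of such a sequence.

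Let $\mathcal N(\alpha)$ be the smallest size of a sup-norm $\alpha$-net of $\mathcal F$ contained in $\mathcal F$. We assume it is finite for $\alpha>0$, and set
$$
\mathcal E_T=1+\inf_{\alpha\ge0}\{\log\mathcal N(\alpha)+T\alpha^2\}.
$$

**Regret decomposition.** Our analysis uses the LINEX loss
$$
\ell(x)=\frac{e^{-2\beta x}-1+2\beta x}{\beta}.
$$
It is quadratic near zero, linear for large overestimates, and exponential for large underestimates.

**Theorem 1.** *Let $g_t$ be a bounded function determined by $(H_t,\mathcal A_t)$. Let $y_t$ be a number determined by $(H_t,\mathcal A_t,\theta)$ and bounded as a function of $\theta$. Put $X_t=g_t(A_t)+y_t-f_\theta(A_t)$.*

1. *If $\pi_t=S_t(g_t)$, then $R(T)\le\mathbb E\sum_t\ell(X_t)$.*
2. *For TS$^2$ with any prior, $R(T)\le2\,\mathbb E\sum_t\ell(X_t)$.*

See Appendix B for the proof. The shift $y_t$ is used only in the analysis, and in part 2 so is $g_t$.

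## 3 Graded Confidence Sampling

GCS combines a fine regression estimate with a coarse optimistic envelope. Its parameters are a resolution $\tau>0$ and an integer $d\ge1$ such that
$$
\dim_E(\mathcal F,u)\le d\qquad\text{for all }u\ge\tau. \tag{2}
$$
Propositions 1–3 hold for each fixed $\theta$ and any adaptive choice of actions. They are proved in Appendix C.

### 3.1 Regression Estimate

Choose $\alpha$ with $\log\mathcal N(\alpha)+T\alpha^2\le\mathcal E_T$, and a minimal $\alpha$-net $\mathcal G'$. Set
$$
\hat f_t=\sum_{f\in\mathcal G'}p_t(f)f,\qquad p_t(f)\propto\exp\Big(-\frac14\sum_{s<t}(f(A_s)-Y_s)^2\Big).
$$
Let $e_t=|\hat f_t(A_t)-f_\theta(A_t)|$ and $\mathrm{Err}=\sum_te_t^2$.

**Proposition 1.** $(\mathbb E\,\mathrm{Err}^2)^{1/2}\lesssim\mathcal E_T$.

### 3.2 Evidence Against a Model

Put
$$
\kappa=\frac{\tau}{6\sqrt d},\qquad \Gamma=1+\log\mathcal N(\kappa),
$$
and let $\mathcal G$ be a minimal $\kappa$-net. For $f,g\in\mathcal G$, let $\delta_s(f,g)=(f-g)(A_s)$ if this has absolute value at least $4\kappa$, and let $\delta_s(f,g)=0$ otherwise. Define
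$$
Z_t(f,g)=\frac14\sum_{s<t}\delta_s(f,g)\Big(\frac{f(A_s)+g(A_s)}2-Y_s\Big),\qquad V_t(f,g)=\sum_{s<t}\delta_s(f,g)^2 .
$$
The evidence against $f$ is
$$
W_t(f)=\Big(\max_{g\in\mathcal G}Z_t(f,g)-\Gamma\Big)_+ .
$$
Discarding small differences prevents the error of the net from accumulating over time.

For the analysis, let $f^\circ\in\mathcal G$ be a closest point to $f_\theta$.

**Proposition 2.** *There is a random variable $\xi\ge0$ with $\mathbb P(\xi>z)\le e^{-z}$ such that, for all $t\le T$ and $f\in\mathcal G$,*
$$
W_t(f^\circ)\le\xi,\qquad V_t(f,f^\circ)\le32\big(W_t(f)+2\Gamma+\xi\big).
$$

### 3.3 Algorithm and Overshoot Process

No model is ever eliminated. Each is penalized according to the evidence against it:
$$
U_t(a)=\max_{f\in\mathcal G}\{f(a)-\Psi(W_t(f))\},\qquad
\Psi(w)=\frac{w}{8\beta}+\frac{e^{w/4}-1}{\sqrt T}.
$$
**GCS** samples from $S_t(g_t)$, where
$$
g_t=\max\{\hat f_t,\ U_t-2\tau\}. \tag{3}
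$$

The cost of optimism is the overshoot $b_t=(U_t(A_t)-f^\circ(A_t)-\tau)_+$. To bound it, define
$$
\psi(u)=\min\{\beta u,\ \log(1+u\sqrt T)\},\qquad
\mathcal U=\{2^j\tau:j\ge0\}\cap(0,1),
$$
$$
\mathcal X_\tau=\sum_{u\in\mathcal U}\min\Big\{Tu,\ \frac{d\,(\Gamma+\psi(u))}{u}\Big\}.
$$

**Proposition 3.** $\mathbb E\sum_tb_t\lesssim\mathcal X_\tau$.

## 4 General Regret Guarantees

### 4.1 Arbitrary Reward Classes

**Theorem 2.** *Let $B=\min\{\beta\mathcal E_T,\sqrt{T\mathcal E_T}\}$. For every $(\tau,d)$ satisfying (2), GCS satisfies*
$$
R(T)\lesssim\min\{e^{6\beta\tau}B,\ B+T\tau\}+\mathcal X_\tau .
$$
*For every prior, TS$^2$ satisfies the same bound for all such $(\tau,d)$ simultaneously.*

Choosing $\tau=1/\beta$ separates the horizon from the eluder dimension.

**Corollary 1.** *If (2) holds with $\tau=1/\beta$, then GCS and TS$^2$ satisfy*
$$
R(T)\lesssim\beta\,\mathcal E_T+\beta d\Big[\log\mathcal N\Big(\frac1{6\beta\sqrt d}\Big)+\log(2+\beta)\Big].
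$$

Theorem 2 also contains (1). The coefficient $d_E$ of PR is the supremum, over actions $a_t$ and pairs $f_t,f_t'\in\mathcal F$, of
$$
\sum_{t\le T}\frac{(f_t-f'_t)^2(a_t)}{1+\sum_{s<t}(f_t-f'_t)^2(a_s)} .
$$
We replace it by $1$ if it is smaller than $1$. Their radius, taken from Russo and Van Roy (2014), satisfies $\gamma_T\ge\log(T\mathcal N(\alpha))+\alpha T$ for some $\alpha\in[0,1]$.

**Corollary 2.** *For any such $\gamma_T$, there is a choice of $(\tau,d)$ for which Theorem 2 gives $R(T)\lesssim\min\{\sqrt{DT},\beta D\}$.*

Appendix D proves Theorem 2 and both corollaries.

| Reward class | Branch $\beta D$ of (1) | Corollary 1 |
|---|---|---|
| $N$ functions, eluder dimension $d$ | $\beta d\log(NT)\,\mathrm{polylog}\,T$ | $\beta d\log(N\beta)$ |
| Linear or generalized linear, dimension $p$ | $\beta p^2\,\mathrm{polylog}\,T$ | $\beta p\log T+\beta p^2\,\mathrm{polylog}(\beta p)$ |
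| $s$-sparse linear | $\beta sp\,\mathrm{polylog}(pT)$ | $\beta s\log T+\beta sp\,\mathrm{polylog}(\beta p)$ |
| $1$-Lipschitz on $[0,1]$ | $\beta T^{5/6}\,\mathrm{polylog}\,T$ | $\beta T^{1/3}+\beta^{7/2}$ |

**Table 1.** Instantiations for $\beta\ge2$. The parametric rows assume bounded parameters and features and a regular link. They use standard covering bounds and $\dim_E=O(p\log(2/u))$ (Russo and Van Roy, 2013). The last row uses $\log\mathcal N(\alpha)=O(1/\alpha)$ and $\dim_E=O(1/u)$, for which the estimates in PR give $\gamma_T=\widetilde O(T^{1/2})$ and $d_E=\widetilde O(T^{1/3})$.

### 4.2 The Minimax Rate for Finite Classes

Call $\mathcal F$ a *$(d,N)$-class* if $|\mathcal F|\le N$ and $\dim_E(\mathcal F,u)\le d$ for all $u>0$. Write
$$
L=\log N,\qquad\Lambda=\frac{\min\{\beta,\log_+(T/\beta^2)\}}{\log d},
$$
$$
\Phi=\min\Big\{\sqrt{dLT},\ \ \beta d\Big[\frac L{\log d}+\log(2+\Lambda)\Big]\Big\}.
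$$

An *instance* consists of a $(d,N)$-class on a finite action space with uniform $\mu$, a deterministic sequence of action sets, standard Gaussian noise, and a prior. Lower bounds refer to regret averaged over the prior, so they also hold for the worst $\theta$.

**Theorem 3.**

1. *Let $N\ge d\ge3$. For every $(d,N)$-class and all $T$ and $\beta$, GCS with $\tau=\log d/(12\beta)$ has $R(T)\lesssim\Phi$. So does TS$^2$ under every prior.*
2. *There is a universal $d_0$ with the following property. If*
$$
d\ge d_0,\qquad d^6\le N\le e^d,\qquad\beta\ge40\log d,\qquad T\ge dL, \tag{4}
$$
*then there is an instance on which every learner has $\mathrm{Rev}(T)\gtrsim\Phi$.*

The lower bound combines two constructions.

**Proposition 4.** *Under (4), there is an instance on which every learner has*
$$
\mathrm{Rev}(T)\gtrsim\min\Big\{\sqrt{dLT},\frac{\beta dL}{\log d}\Big\},\qquad
\mathrm{Fwd}(T)\gtrsim\min\Big\{\frac{T\log d}\beta,\frac{\beta dL}{\log d}\Big\}.
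$$

**Proposition 5.** *There is a universal $\Lambda_0$ such that, if $N>d\ge3$ and $\Lambda\ge\Lambda_0$, there is an instance on which every learner has $\mathrm{Rev}(T)\gtrsim\beta d\log(2+\Lambda)$.*

See Appendices E–G for the proofs.

**Role of the horizon.** The minimax regret grows as $\sqrt T$ until $T$ is of order $\beta^2dL/\log^2d$. After that its only dependence on $T$ is doubly logarithmic. For $T\ge\beta^2e^\beta$ its order no longer depends on $T$.

**Role of the product.** Proposition 4 shows that the product of eluder dimension and entropy cannot be removed for general classes. Corollary 1 shows that it can always be confined to a term independent of $T$.

## 5 Limitations and Future Directions

The lower bounds are worst-case over classes and use time-varying action sets. We do not claim that they match outside (4). For forward KL alone, Proposition 4 matches $\Phi$ when $T\ge\beta^2dL/\log^2d$ and $\log(2+\Lambda)\le L/\log d$. We do not determine the forward rate in all regimes.

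For infinite classes, we do not claim that the second term of Corollary 1 is optimal. GCS needs $T$ and $d$ and enumerates nets, so it is not efficient in general. All guarantees are in expectation. We leave unchanged the separate bound of PR for arbitrary samplers inside a confidence envelope.

## Appendix A. Related Works

**KL-regularized bandits.** Zhao et al. (2025) prove a reverse-KL bound of order $\beta d_E\log(NT)$ by optimism. PR add forward KL and TS$^2$. The model used here and the algorithm TS$^2$ are theirs, as is the cancellation of log-partition functions in Appendix B. Wang et al. (2026) prove an $O(\beta e^{2\beta}\log T\log(NT/\delta))$ bound for greedy sampling with i.i.d. contexts, with probability $1-\delta$. All of these bounds grow with $T$ on a finite class.

For $K$ unstructured arms, Ji et al. (2026) give an upper bound $\widetilde O(\beta K\log^2T)$ and a long-horizon lower bound $\Omega(\beta K\log T)$. The first term of Corollary 1 has the order of their lower bound, although their upper bound is better at moderate horizons. They list the general-class bound as lacking a matching lower bound.

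**Tools for the upper bounds.** Transferring a frequentist index to posterior sampling, and the counting argument behind Proposition 3, come from Russo and Van Roy (2013, 2014). Our use of the Donsker–Varadhan inequality follows Russo and Zou (2016). The LINEX loss is due to Varian (1975).

Proposition 1 is a standard exponential-weights argument (Vovk, 1990). Foster and Rakhlin (2020) reduce contextual bandits to online regression. Pairwise tests on a net follow Birgé (1983). Trading reward against fit to the data appears in Kumar and Becker (1982) and Zhang (2022). The second term of $\Psi$ plays the role of the MOSS confidence level (Audibert and Bubeck, 2009).

**Tools for the lower bounds.** Hiding one good arm per context is standard (Agarwal et al., 2012). Li et al. (2022) show that classes of small eluder dimension need not be generalized linear. For unregularized regret with $L$ of order $d$, linear bandits already give $\sqrt{dLT}$ up to logarithms (Dani et al., 2008). Proposition 4 adds faint random signatures to a contextual problem, which lowers its eluder dimension without making it easier to learn. Proposition 5 applies the change of measure of Lai and Robbins (1985) at many scales.

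## Appendix B. Proof of Theorem 1

Suppose that probability measures $P,Q$, a bounded function $X$ and a number $r$ satisfy
$$
r=\mathbb E_QX-\mathbb E_PX,\qquad\mathrm{KL}(P\|Q)\le\beta r. \tag{5}
$$
The Donsker–Varadhan inequality and $\log z\le z-1$ give
$$
-2\beta\,\mathbb E_PX\le\beta r+\mathbb E_Q[e^{-2\beta X}-1].
$$
Adding $2\beta\,\mathbb E_QX$ to both sides and rearranging yields $r\le\mathbb E_Q\ell(X)$.

We verify (5) in each round, conditionally on $(H_t,\mathcal A_t)$, with $X=g_t+y_t-f_\theta$.

**Part 1.** Take $P=\pi_t^\star$ and $Q=S_t(g_t)$. Then $\log(dQ/dP)=\beta X+\text{const}$, so
$$
\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)=\beta(\mathbb E_QX-\mathbb E_PX).
$$
Thus (5) holds with $r$ equal to the two-sided regret of the round.

**Part 2.** Let $\rho$ be the posterior, $\pi_\theta=S_t(f_\theta)$ and $\bar\pi=\int\pi_\theta\,\rho(d\theta)$. Take
$$
P(d\theta,da)=\rho(d\theta)\pi_\theta(da),\qquad Q=\rho\otimes\bar\pi .
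$$
Under TS$^2$, the pair $(\theta,A_t)$ has law $Q$.

Since $\theta$ and $\tilde\theta_t$ are i.i.d., the expected reverse and forward regrets of the round have a common value $r$. The log-partition functions cancel in expectation, so
$$
r=\mathbb E[f_{\tilde\theta_t}(A_t)-f_\theta(A_t)]=\mathbb E_Pf_\theta(a)-\mathbb E_Qf_\theta(a).
$$
The measures $P$ and $Q$ have the same two marginals. Hence $g_t(a)+y_t(\theta)$ has the same mean under both, and $r=\mathbb E_QX-\mathbb E_PX$. By convexity of KL,
$$
\mathrm{KL}(P\|Q)=\mathbb E\,\mathrm{KL}(\pi_\theta\|\bar\pi)\le\mathbb E\,\mathrm{KL}(\pi_\theta\|\pi_{\tilde\theta_t})=\beta r .
$$
So (5) holds, and the two-sided regret of the round is $2r$. Summing over $t$ proves both parts. ∎

## Appendix C. Proofs of Propositions 1–3

### C.1 Proof of Proposition 1

Put $x_{f,t}=(f-f_\theta)(A_t)\in[-1,1]$ and
$$
M_t=\frac1{|\mathcal G'|}\sum_{f\in\mathcal G'}\exp\Big(\sum_{s<t}\big(-\tfrac14x_{f,s}^2+\tfrac12x_{f,s}\varepsilon_s\big)\Big).
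$$
The summands are proportional to $p_t(f)$. We use sub-Gaussianity, then $e^{-z/8}\le1-z/9$ on $[0,1]$, then Jensen's inequality:
$$
\mathbb E\Big[\frac{M_{t+1}}{M_t}\,\Big|\,H_t,\mathcal A_t,A_t\Big]\le\sum_fp_t(f)e^{-x_{f,t}^2/8}\le1-\frac{e_t^2}9\le \exp(-e_t^2/9).
$$
Therefore $\zeta=\log M_{T+1}+\mathrm{Err}/9$ satisfies $\mathbb Ee^\zeta\le1$, which implies $\mathbb E\zeta_+^2\le2$.

Keep in $M_{T+1}$ only a function $f$ within $\alpha$ of $f_\theta$. This gives
$$
\frac{\mathrm{Err}}9\le\zeta_++\log|\mathcal G'|+\frac{T\alpha^2}4+\frac12\Big|\sum_tx_{f,t}\varepsilon_t\Big| .
$$
The last sum is a martingale with second moment at most $T\alpha^2$. Taking $L^2$ norms proves the claim. ∎

### C.2 Proof of Proposition 2

Fix $g\in\mathcal G$ and write $\delta=\delta_s(f^\circ,g)$. If $\delta\ne0$, then $|f^\circ-f_\theta|\le\kappa\le|\delta|/4$. Hence the increment of $Z_t(f^\circ,g)+V_t(f^\circ,g)/32$ in round $s$ is
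$$
\frac\delta4\Big(-\frac\delta2+(f^\circ-f_\theta)(A_s)-\varepsilon_s\Big)+\frac{\delta^2}{32}\le-\frac{\delta^2}{32}-\frac{\delta\varepsilon_s}4 .
$$
The same bound is trivial when $\delta=0$. It follows that
$$
\frac1{|\mathcal G|}\sum_g\exp\big(Z_t(f^\circ,g)+V_t(f^\circ,g)/32\big)
$$
is a nonnegative supermartingale starting at $1$. Let $\xi$ be the logarithm of its supremum. Ville's inequality gives $\mathbb P(\xi>z)\le e^{-z}$, and by construction
$$
Z_t(f^\circ,g)+V_t(f^\circ,g)/32\le\Gamma+\xi\qquad\text{for all }t,g.
$$
In particular, $W_t(f^\circ)\le\xi$. Since $Z_t$ is antisymmetric and $V_t$ is symmetric,
$$
W_t(f)\ge-Z_t(f^\circ,f)-\Gamma\ge V_t(f,f^\circ)/32-2\Gamma-\xi.\qquad∎
$$

### C.3 Proof of Proposition 3

Suppose $b_t>0$. Let $f_t$ attain $U_t(A_t)$, and put $\Delta_t=(f_t-f^\circ)(A_t)$. Then
$$
b_t\le\Delta_t\le1,\qquad\Delta_t>\tau+\Psi(W_t(f_t)).
$$
Inverting each of the two terms of $\Psi$ gives $W_t(f_t)\le8\psi(\Delta_t)$.

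The sets $I_u=\{t:b_t>0,\ u<\Delta_t\le2u\}$, for $u\in\mathcal U$, cover these rounds. Since $\psi(2u)\le2\psi(u)$, Proposition 2 shows that
$$
V_t(f_t,f^\circ)\le v:=32\big(16\psi(u)+2\Gamma+\xi\big)\qquad\text{for }t\in I_u .
$$

We distribute the rounds of $I_u$, in order, among $n=\lfloor2v/u^2\rfloor+1$ lists. We maintain the property that the actions in each list form a $u$-independent sequence. By (2), each list then has at most $d$ entries.

When round $t$ arrives, some list has $\sum_s\delta_s(f_t,f^\circ)^2\le v/n\le u^2/2$. Restoring the discarded small differences on that list gives
$$
\sum_s(f_t-f^\circ)^2(A_s)\le u^2/2+16d\kappa^2\le u^2 .
$$
As $\Delta_t>u$, we may append $t$ to this list, with witnesses $(f_t,f^\circ)$.

Consequently $|I_u|\le\min\{T,\ d(2v+1)/u^2\}$. The result follows from $\sum_tb_t\le\sum_u2u|I_u|$ and $\mathbb E\xi\le1\le\Gamma$. ∎

## Appendix D. Proof of Theorem 2 and Its Corollaries

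**Proof of Theorem 2.** Let $q(z)=\min\{\beta z^2,z\}$ for $z\ge0$. We use three elementary bounds:
$$
\ell(z)\le2q(z),\qquad\ell(-z)\le e^{2\beta z}\ell(z),\qquad q\Big(\sum_{i=1}^4z_i\Big)\le16\sum_{i=1}^4q(z_i).
$$
The second follows from $\sum_{k\ge2}w^k/k!\le\sum_{k\ge2}(k-1)w^k/k!$ with $w=2\beta z$.

Fix $\chi\in\{0,3\tau\}$. Apply Theorem 1 with $g_t$ from (3) and
$$
y_t=\chi+\frac{e^{W_t(f^\circ)/4}-1}{\sqrt T}.
$$
Given the history, $y_t$ takes finitely many values as $\theta$ varies, so it is admissible. Also $0\le y_t\le\chi+\bar y$, where $\bar y=e^{\xi/4}/\sqrt T$.

Recall that $\kappa\le\tau$. The inequalities $g_t\ge\hat f_t$ and $g_t\ge f^\circ-\Psi(W_t(f^\circ))-2\tau$ give
$$
X_t\ge-e_t,\qquad X_t\ge-(3\tau-\chi)-\frac{\xi}{8\beta}.
$$
The definition (3) also gives $X_t\le e_t+b_t+\bar y+\chi$. Treating the two signs of $X_t$ separately, we obtain
$$
\ell(X_t)\le2e^{2\beta(3\tau-\chi)}e^{\xi/4}q(e_t)+32\big(q(e_t)+b_t+q(\bar y)+\chi\big).
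$$

By Cauchy–Schwarz, $\sum_tq(e_t)\le\min\{\beta\,\mathrm{Err},\sqrt{T\,\mathrm{Err}}\}$. By Proposition 1, this has $L^2$ norm $\lesssim B$. Since $\mathbb Ee^{\xi/2}\le2$,
$$
\mathbb E\Big[e^{\xi/4}\sum_tq(e_t)\Big]\lesssim B,\qquad T\,\mathbb Eq(\bar y)\le\min\{2\beta,\sqrt{2T}\}\lesssim B .
$$
Together with Proposition 3, this yields
$$
\mathbb E\sum_t\ell(X_t)\lesssim e^{2\beta(3\tau-\chi)}B+T\chi+\mathcal X_\tau .
$$
This bound holds for each $\theta$ and any adaptive actions, so both parts of Theorem 1 apply. Take the better value of $\chi$. ∎

**Proof of Corollary 1.** With $\tau=1/\beta$, we have $\sum_{u\in\mathcal U}1/u\le2\beta$ and $|\mathcal U|\lesssim\log(2+\beta)$. Also $\psi(u)/u\le\beta$. Substitute these bounds into $\mathcal X_\tau$. ∎

**Proof of Corollary 2.** Take $d=\lfloor3d_E\rfloor$ and $\tau=\max\{1/\beta,\sqrt{108D/T}\}$.

We first check (2). Only $u<1$ matters. Suppose that for some $u\in[\tau,1)$ there is a $u$-independent sequence of length $d+1$. Repeat each action, with its witnesses, $n=\lceil u^{-2}\rceil$ times. This takes at most $8d_E/u^2\le T$ rounds.

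If the witnesses differ by $\Delta>u$ at their action, each corresponding denominator in the definition of $d_E$ is at most $1+nu^2+n\Delta^2\le3n\Delta^2$. Each block of $n$ rounds therefore contributes at least $1/3$. So $d_E\ge(d+1)/3$, a contradiction.

Next, $\kappa^2\ge(1+\gamma_T)/T\ge\alpha^2$. Hence $\Gamma\le1+\gamma_T$, and also $\mathcal E_T\le1+\gamma_T$. Moreover, $\psi(u)\lesssim1+\gamma_T$ on $\mathcal U$. It follows that $B$ and $\mathcal X_\tau\lesssim D/\tau$ are both $\lesssim\min\{\sqrt{DT},\beta D\}$.

If $\tau=1/\beta$, use the first entry of the minimum in Theorem 2. Otherwise use the second, noting that $T\tau=108D/\tau$. ∎

## Appendix E. Proof of Theorem 3

**Upper bound.** Here $\mathcal E_T,\Gamma\le2L$ and $e^{6\beta\tau}=\sqrt d\le d/\log d$. Thus $e^{6\beta\tau}B\lesssim\Phi$. It remains to bound $\mathcal X_\tau$ by each of the two entries of $\Phi$.

*First entry.* Let $u_0=\sqrt{dL/T}$. The terms with $u\le u_0$ sum to at most $2Tu_0$. For $u>u_0$,
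$$
\psi(u)\le\log(1+\sqrt{dL})+\log(u/u_0)\lesssim L+\log(u/u_0).
$$
These terms therefore sum to $\lesssim dL/u_0$. Hence $\mathcal X_\tau\lesssim\sqrt{dLT}$.

*Second entry.* We have $\sum_ud\Gamma/u\le2d\Gamma/\tau\lesssim\beta dL/\log d$. To bound $\sum_u\psi(u)/u$, let $v=\log d+\log_+(T/\beta^2)\ge1$.

The number of $u\in\mathcal U$ with $u\le v/\beta$ is at most
$$
1+\frac1{\log2}\log_+\frac{12\min\{v,\beta\}}{\log d}\lesssim\log(2+\Lambda).
$$
Each of them has $\psi(u)/u\le\beta$. For $u>v/\beta$, use
$$
\psi(u)\le\log(1+\beta u)+\tfrac12\log_+(T/\beta^2)\le\sqrt{\beta u}+v .
$$
This gives $\psi(u)/u\le\beta[(\beta u)^{-1/2}+v/(\beta u)]$. Both terms decay geometrically over these $u$, so their sum is $\lesssim\beta$. Thus $\mathcal X_\tau\lesssim\beta d[L/\log d+\log(2+\Lambda)]$.

**Lower bound.** We have
$$
\Phi\le\min\{\sqrt{dLT},\beta dL/\log d\}+\beta d\log(2+\Lambda).
$$
If $\Lambda\ge\Lambda_0$, take whichever of Propositions 4 and 5 gives the larger bound. If $\Lambda<\Lambda_0$, then $\log(2+\Lambda)\lesssim L/\log d$, and Proposition 4 suffices. ∎

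## Appendix F. Proof of Proposition 4

Set
$$
K=\lfloor d/17\rfloor,\qquad m=\min\{\lfloor L\rfloor-1,\lfloor K/3\rfloor\},\qquad M=Km,\qquad N_0=\lceil e^m\rceil .
$$
For $d_0$ large, (4) implies
$$
m\ge6\log K,\qquad m\ge L/60,\qquad N_0\le\min\{N,e^{K/2}\},\qquad M\le T.
$$
Also set
$$
r=\Big\lfloor\min\Big\{\frac TM,\Big(\frac\beta{40\log K}\Big)^2\Big\}\Big\rfloor\ge1,\qquad\Delta=\frac1{10\sqrt r},\qquad\lambda=\frac\Delta{\sqrt K}.
$$
Then $\beta\Delta\ge4\log K$ and $\lambda\le\Delta/2$.

The action space is $[M]\times[K]$. Each set $\{x\}\times[K]$ is offered $r$ times, which takes $T_0=Mr\le T$ rounds. Any remaining rounds offer a singleton.

Given words $z_i\in[K]^M$ and *signatures* $\omega_i:[M]\times[K]\to\{0,1\}$, define
$$
f_i(x,k)=\Delta\,\mathbf 1\{k=z_i(x)\}+\lambda\,\omega_i(x,k),\qquad i\in[N_0].
$$
These functions take values in $[0,2\Delta]\subseteq[0,1]$. We call $(x,z_i(x))$ a *peak* of $f_i$. The prior on $i$ is uniform.

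**Step 1: choice of signatures.** Draw all signature bits independently and uniformly. Call a pair of distinct indices *close on* a set of $16K$ actions if their signatures differ on at most $4K$ of those actions. By Hoeffding's inequality, this has probability at most $e^{-2K}$.

For pairs that form a forest on $[N_0]$, the bitwise differences are independent. Let $h=\lceil49\log K\rceil$. There are at most $K^3$ actions. So the probability that some forest with $h$ edges has all its edges close on a common set is at most
$$
K^{48K}N_0^{2h}e^{-2Kh}\le K^{48K}e^{-Kh}<1 .
$$
Fix signatures for which no such forest exists.

Consider a $u$-independent sequence of length $n>16K$, for any $u>0$. Its actions are distinct, and so are its unordered witness pairs. Indeed, a repetition of either would put a term larger than $u^2$ into a sum bounded by $u^2$.

We have $u<2\Delta$. Two functions differ by at least $\lambda$ wherever their signatures differ. Since $u^2/\lambda^2\le4K$, the last $n-16K$ witness pairs are all close on the first $16K$ actions.

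The graph formed by these pairs therefore has no forest with $h$ edges. It has fewer than $2h$ non-isolated vertices, and hence fewer than $2h^2$ edges. For large $d_0$,
$$
n\le16K+2h^2\le17K\le d .
$$
So $\{f_i\}$ is a $(d,N)$-class for every choice of words.

**Step 2: choice of words.** Draw the words independently and uniformly. By Chernoff's bound, a fixed $w\in[K]^M$ agrees with $z_i$ in at least $2m$ positions with probability at most $e^{-m/3}$. By Hoeffding's inequality, the fraction of such $i$ exceeds $2e^{-m/4}$ with probability at most
$$
\exp(-2N_0e^{-m/2})\le e^{-2K^3}.
$$
As $K^M\le e^{K^3}$, we can fix words for which this fraction is at most $2e^{-m/4}$ for every $w$.

Now fix any feasible sequence of actions for the first $T_0$ rounds. Form a random word $w$ by choosing, independently for each $x$, one of its $r$ plays uniformly.

Suppose the sequence contains at least $4mr$ plays of peaks of $f_i$. Then the agreement of $w$ with $z_i$ has mean at least $4m$ and variance at most its mean. By Chebyshev's inequality, it is at least $2m$ with probability at least $1/2$. Therefore, for every action sequence,
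$$
\frac1{N_0}\,\#\{i:\text{ peaks of $f_i$ are played at least $4mr$ times}\}\le4e^{-m/4}. \tag{6}
$$

**Step 3: peaks are rarely found.** Fix a learner. Let $P_i$ be the law of the interaction under $f_i$, and let $P_0$ be its law under zero mean rewards. Let $E_i$ be the event that peaks of $f_i$ are played at least $4mr$ times by round $T_0$. Let $\nu_i$ be the round of the $4mr$-th such play on $E_i$, and $T_0$ otherwise.

By the chain rule, the KL divergence of $P_i$ from $P_0$, for the interaction stopped at $\nu_i$, is at most
$$
\tfrac12\big(4mr(2\Delta)^2+T_0\lambda^2\big)=0.085\,m .
$$
We use the following consequence of data processing:
$$
\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2. \tag{7}
$$
Apply it to the joint law of the uniform index $i$ and the stopped interaction. By (6), the average of $P_0(E_i)$ is at most $4e^{-m/4}$. Hence, for large $d_0$,
$$
\frac1{N_0}\sum_iP_i(E_i)\le\frac{0.085\,m+\log2}{m/4-\log4}\le\frac12 .
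$$
Under the prior, it follows that $\mathbb E\nu_i\ge T_0/2$.

Let $p_t$ be the mass that $\pi_t$ gives to the true peak. Then $\mathbb E\sum_{t\le\nu_i}p_t\le4mr=4T_0/K$. So the expected number of rounds $t\le T_0$ with $p_t\le K^{-1/2}$ is at least
$$
T_0/2-4T_0/\sqrt K\ge T_0/4 .
$$

**Step 4: regret.** The target gives the non-peak actions total mass at most $Ke^{-\beta\Delta/2}\le e^{-\beta\Delta/4}\le1/K$. In a round with $p_t\le K^{-1/2}$, (7) gives, for large $K$,
$$
\mathrm{KL}(\pi_t\|\pi_t^\star)\ge\frac{\beta\Delta}8-\log2\ge\frac{\beta\Delta}{16},\qquad
\mathrm{KL}(\pi_t^\star\|\pi_t)\ge\frac{\log K}4-\log2\ge\frac{\log K}8 .
$$
Therefore
$$
\mathrm{Rev}(T)\ge \frac{M\sqrt r}{640},\qquad \mathrm{Fwd}(T)\ge \frac{Mr\log K}{32\beta}.
$$
Substituting the definition of $r$ and $M\gtrsim dL$ proves both claims. ∎

## Appendix G. Proof of Proposition 5

Set
$$
k^*=\Lambda\log d,\qquad J=\lfloor\tfrac12\log_2\Lambda\rfloor,\qquad G=d^2J,
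$$
and, for $j\in[J]$,
$$
k_j=2^{j-J}k^*,\qquad u_j=k_j/\beta\le1 .
$$
Since $k_1\ge\sqrt\Lambda\log d$, a large enough $\Lambda_0$ ensures $J\ge1$ and
$$
k_1\ge16\log(8G). \tag{8}
$$

**The class.** The actions are $a_{ij}$ and $o_j$, for $i\in[d]$ and $j\in[J]$. For $l=0,\dots,d$, define
$$
f_l(a_{ij})=u_j\mathbf 1\{l=i\},\qquad f_l(o_j)=u_j/2 .
$$
The prior gives mass $1/2$ to $f_0$ and mass $1/(2d)$ to each other function.

A $u$-independent sequence can contain only actions $a_{ij}$ with $u_j>u$. The witnesses for $a_{ij}$ must include $f_i$, so they differ by $u_{j'}$ at every $a_{ij'}$. Hence each $i$ occurs at most once, and $\dim_E(\mathcal F,u)\le d$.

**The action sets.** Phase $(i,j)$ offers $\{a_{ij},o_j\}$ for $T_j=\lceil\beta^2e^{k_j/8}\rceil$ rounds. Phases are ordered by increasing $j$. By (8), their total length is at most
$$
2dJ\beta^2e^{k^*/8}\le\beta^2e^{k^*}\le T .
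$$
Any remaining rounds offer a singleton.

**Regret in one phase.** In phase $(i,j)$, call $a_{ij}$ *wrong* under $f_0$, and call $o_j$ *wrong* under $f_i$. In either case the target gives the wrong action mass at most $e^{-k_j/2}$. The Donsker–Varadhan inequality with test function $(k_j/4)\mathbf 1\{\text{wrong}\}$ gives
$$
\mathrm{KL}(\pi_t\|\pi_t^\star)\ge\frac{k_j}4\,\pi_t(\text{wrong})-e^{-k_j/4}.
$$
Under either function, the expected reverse regret of the phase is therefore at least
$$
\frac{u_j}4\,\mathbb E[\text{number of wrong plays}]-2\beta e^{-k_j/8}. \tag{9}
$$

**Evidence needed at each scale.** We may assume that the Bayesian reverse regret is at most $\beta dJ$, since otherwise the claim holds. Then the reverse regret under each $f_l$ is at most $2\beta G$. By (9), the expected number of wrong plays in phase $(i,j)$ is at most $16\beta^2G/k_j\le\beta^2G$, under both $f_0$ and $f_i$.

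Let $P_l$ be the law under $f_l$ of the interaction through the end of this phase. Let $E$ be the event that $a_{ij}$ is played at least $T_j/2$ times. Markov's inequality gives
$$
P_0(E)+P_i(E^c)\le4Ge^{-k_j/8}.
$$
By the Bretagnolle–Huber inequality, the left side is at least $\frac12e^{-\mathrm{KL}(P_0\|P_i)}$.

Let $n_{ij}$ be the expected number of plays of $a_{ij}$ under $f_0$. The chain rule and (8) yield
$$
\frac12\sum_{j'\le j}u_{j'}^2\,n_{ij'}=\mathrm{KL}(P_0\|P_i)\ge\frac{k_j}8-\log(8G)\ge\frac{\beta u_j}{16}.
$$

**Summing over scales.** Divide by $u_j$ and sum over $j$. Since $\sum_{j\ge j'}1/u_j\le2/u_{j'}$, we obtain
$$
\sum_ju_jn_{ij}\ge\frac{\beta J}{16}\qquad\text{for every }i.
$$
By (9) and (8), the reverse regret under $f_0$ is at least
$$
\beta dJ\Big(\frac1{64}-2e^{-k_1/8}\Big)\ge\frac{\beta dJ}{128}.
$$
The Bayesian reverse regret is at least half of this, and $J\gtrsim\log(2+\Lambda)$. ∎
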